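# Global Delay-Adaptive Formation Control in Near-Minimal Time with an Unknown Delay at Every Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies 3-D formation control of a continuum of agents on a cylindrical communication graph. The agents obey 2-D reaction-advection-diffusion PDEs and are driven by a ring of leaders. Wang, Diagne and Qi proved local boundedness and asymptotic regulation when the leaders share one unknown delay with known bounds. We give each leader its own time-invariant delay $D(\theta)$, an arbitrary bounded measurable function with unknown essential infimum $D_-$ and supremum $D_+$. The advection and reaction coefficients may also be unknown. The controller measures the formation error and knows an amplitude bound on the commands initially in transit, but does not measure the actuator state. For each $\varepsilon>0$ we construct one controller that, for all bounded initial data, keeps the error bounded and makes it exactly zero from time $D_-+D_++\varepsilon$ on. When $D_->0$, no deterministic causal controller with these measurements can guarantee a time below $D_-+D_+$, even on an arbitrarily small neighbourhood of a given delay profile. For a common delay and compatible data, we obtain the $H^2$ estimate of Wang, Diagne and Qi without any smallness condition. With known coefficients, the design tolerates small delay jitter, small noise in the delay identification, and bounded disturbances.

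**Key words:** Multi-agent system; Unknown input delay; Adaptive control; Formation control; Minimal time.

## 1 Introduction

A large multi-agent system (MAS) with nearest-neighbour interactions can be modelled by a parabolic PDE whose state is the position of the agents and whose boundary values are set by leaders [2,3,4]. Commands reach the leaders through computation and communication links. The resulting delay can destroy the formation when the collective dynamics are unstable. A known delay was compensated for a 1-D reaction-diffusion equation in [5] and for the cylindrical MAS in [6]. For in-domain actuation, a known spatially varying delay is treated in [7], and small unknown deviations from a constant delay in [8].

For ODE plants with unknown delays, global adaptive designs are given in [9,10,11]. Fixed-time stabilization was recently obtained for plants with nilpotent matrices [12]. For hyperbolic PDEs, global adaptation to one unknown delay is achieved in [14,15], with finite-time identification in [15]. For parabolic PDEs with boundary actuation, the delay-adaptive design of [13] is local. Wang, Diagne and Qi [1] extended it to the cylindrical MAS, and their Theorem 1 is the closest earlier result. It assumes one delay common to all leaders, known bounds on this delay, known coefficients, and measurement of the plant and actuator states. It gives boundedness and asymptotic regulation if the initial state and the initial delay error are small. Unknown coefficients are left there for future work.

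We consider the same MAS with a different unknown delay at each leader, so the unknown parameter is a function. We remove the smallness condition, the known delay bounds and the knowledge of the coefficients. We replace the actuator measurement by one amplitude bound. The formation is reached exactly, within any prescribed margin of the time $D_-+D_+$. We also show that this time is optimal for deterministic controllers without actuator sensors when $D_->0$. To our knowledge, neither result was known.

The controller sends one probe to all leaders, and afterwards commands only those that answer first. The late motions of the other leaders are cancelled as they appear. The lower bound shows that a faster controller could never command the slowest leaders, although it cannot know which they are.

Several ingredients are borrowed. Reading a delay from an arrival time is classical; see [17] for a recent use with state delays in parabolic equations. Exact least-squares identification of coefficients follows [16], and prediction over the delay follows [18]. Null controllability from measurable boundary sets is due to Apraiz, Escauriaza, Wang and Zhang [19]. We prove the version needed here by the Lebeau–Robbiano iteration [20], in the form used for cylinders in [21]. The lower bound uses the classical Müntz obstruction to scalar controls in dimension two; see [22].

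Section 2 gives the model and Section 3 the controller. Section 4 contains the update laws and the results. Section 5 proves the main theorem, Section 6 proves the lower bounds, and Section 7 concludes. The remaining proofs are in the appendices.

**Notation:** $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\Omega=(0,1)\times\mathbb T$, and $\mathrm j$ is the imaginary unit. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_\infty$ for the essential supremum, and $|E|$ for Lebesgue measure. A function $\phi(\cdot,\cdot,t)$ is abbreviated to $\phi(t)$. Data are taken to be Borel measurable.

## 2 Multi-Agent PDE Model

### 2.1 Model description

As in [1,6], the agents are indexed by $(s,\theta)\in\overline\Omega$. Those at $s=0$ are fixed and those at $s=1$ are actuated. Let $u$ be the complex horizontal position, and let the desired formation $\bar u$ be an equilibrium. The error $\tilde u=u-\bar u$ satisfies

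$$\partial_t\tilde u=\Delta\tilde u+\beta\,\partial_s\tilde u+\lambda\tilde u,\tag{1}$$

$$\tilde u(0,\theta,t)=0,\qquad \tilde u(1,\theta,t)=y(\theta,t):=U(\theta,t-D(\theta)),\tag{2}$$

with $\beta,\lambda\in\mathbb C$. The vertical error obeys the same equations with real data, for which our controller produces real commands. It therefore suffices to treat (1)–(2).

The actuator state is

$$\vartheta(s,\theta,t)=U(\theta,t-(1-s)D(\theta))=y(\theta,t+sD(\theta)),\tag{3}$$

and we put $\Psi(t)=\|\tilde u(t)\|_\infty+\|\vartheta(t)\|_\infty$.

**Assumption 1.** The profile $D:\mathbb T\to[0,\infty)$ is measurable and bounded. We write $D_-=\operatorname{ess\,inf}D$ and $D_+=\operatorname{ess\,sup}D$. No bound on $D$, $\beta$ or $\lambda$ is known.

**Assumption 2.** $\Psi(0)<\infty$. The controller measures the error $\tilde u$, including the leaders' error $y$, and knows a number $\rho\ge\Psi(0)$.

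**Remark 1.** Assumption 2 does not limit the size of the data. One may take for $\rho$ the measured value $\|\tilde u(0)\|_\infty$ plus the largest amplitude commanded before time $0$. With the sensors of [1], or when no command is in transit, one may take $\rho=\Psi(0)$.

## 3 Delay-adaptive boundary controller design

Put $\phi=e^{\beta(s-1)/2}\tilde u$ and $\lambda'=\lambda-\beta^2/4$. Then

$$\partial_t\phi=\Delta\phi+\lambda'\phi,\qquad \phi(0,\theta,t)=0,\qquad \phi(1,\theta,t)=y(\theta,t).\tag{4}$$

Our $\phi$ and $\vartheta$ differ from those of [1] by the constant factor $e^{\beta/2}$.

### 3.1 Fourier series expansions

For $n\in\mathbb Z$ and integers $i\ge1$, let $\phi_{n,i}(t)=\int_\Omega\phi\,\sin(i\pi s)e^{-\mathrm jn\theta}$. Solutions of (4) are defined by

$$\dot\phi_{n,i}=\mu_{n,i}\phi_{n,i}+(-1)^{i+1}i\pi\int_{\mathbb T}y\,e^{-\mathrm jn\theta}d\theta,\qquad \mu_{n,i}=\lambda'-n^2-i^2\pi^2.\tag{5}$$

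In particular, if $\phi=0$ on a time interval, then $y=0$ almost everywhere on it.

Let $S(t)$ be the semigroup of (4) with $y=0$. Let $B_{a,t}y$ be the state at time $t$ produced by $y$ from the zero state at time $a$. Thus

$$\phi(t)=S(t-a)\phi(a)+B_{a,t}y.\tag{6}$$

Fix $\omega>0$ with $\omega\ge\operatorname{Re}\lambda'-\pi^2$. Outside Appendices B and C, $C$ denotes constants depending only on $\beta,\lambda,\omega$. We have

$$\|S(t)\psi\|_\infty\le Ce^{\omega t}\|\psi\|_\infty,\qquad \|B_{a,t}y\|_\infty\le Ce^{\omega(t-a)}\|y\|_{L^\infty(\mathbb T\times(a,t))}.\tag{7}$$

To see this, note that $e^{-\lambda't}\phi$ solves the heat equation. The first bound follows by comparison with the Dirichlet solution starting from $1$, which is at most $Ce^{-\pi^2t}$. The maximum principle gives the second bound for $t-a\le1$. For a longer interval, cut it into unit pieces, apply the first bound and sum the geometric series.

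Any set of leaders of positive measure can steer the formation.

**Proposition 1.** *Let $0<h\le1$, let $E\subset\mathbb T$ have positive measure, and put $\ell=1+\log(2\pi/|E|)$. There is a linear map $\mathcal K$ on $L^2(\Omega)$ with the following properties.*

1. *$\mathcal K\psi=1_E\,g$, where $g\in C^2(\mathbb T\times\mathbb R)$ vanishes for $t\notin[0,h]$ and $\|g\|_{C^2}\le\Gamma\|\psi\|$, with $\Gamma=\exp(C\ell^2/h)$.*
2. *$S(h)\psi+B_{0,h}\mathcal K\psi=0$.*

*If $\lambda'$ is real, $\mathcal K$ maps real functions to real functions.*

The proof is in Appendix A.

### 3.2 Delay-compensated adaptive controller

The design parameter is $h\in(0,1]$. If $\rho=0$, the controller sends $U=0$. Assume from now on that $\rho>0$.

Fix $p\in C_c^\infty(0,1)$ with $0\le p\le4$, $p\le1$ on $[0,1/8]$, and $p(r)=8r$ on $[1/8,3/8]$. All leaders are first sent the probe

$$U(\theta,t)=\rho\,p(t/h),\qquad 0\le t\le h.\tag{8}$$

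The update laws of Section 4 then supply estimates $\hat D(\theta)$, $\hat\beta$ and $\hat\lambda$. Define

$$\tau=\operatorname{ess\,inf}\hat D+h,\qquad E=\{\theta:\hat D(\theta)\le\tau\},\qquad t_k=\tau+(k+1)h\quad(k\ge0).\tag{9}$$

From time $t_0$ on, the controller forms $\phi$, $S$, $B$ and $\mathcal K$ using $\hat\beta$, $\hat\lambda$ and $E$. At time $t_k$ it computes

$$\xi_0=\phi(t_0),\qquad \xi_k=\phi(t_k)-S(h)\phi(t_{k-1})-B_{t_{k-1},t_k}\big[v(\cdot,\cdot-\tau)\big]\quad(k\ge1),\tag{10}$$

where

$$v(\theta,t)=\sum_{k\ge0}\big(\mathcal KS(\tau)\xi_k\big)(\theta,t-t_k).\tag{11}$$

For $t>h$ the command is

$$U(\theta,t)=\begin{cases}v(\theta,t-\tau+\hat D(\theta)),&\theta\in E,\\ 0,&\theta\notin E.\end{cases}\tag{12}$$

Thus $\xi_k$ is the part of the state that the previous sample and the feedback commands do not explain. The shift in (12) makes all leaders in $E$ respond with the same total delay $\tau$.

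The $k$th term of (11) is supported in $[t_k,t_{k+1}]$, and $\hat D\le\tau$ on $E$. Hence (10)–(12) is a causal recursion, and $U=0$ for $h<t<t_0$.

### 3.3 Target system

For $t\ge t_k$ put

$$\psi_k(t)=S(t-t_k)\xi_k+B_{t_k,t}\,g_k,\qquad g_k(\theta,t)=\big(\mathcal KS(\tau)\xi_k\big)(\theta,t-t_k-\tau).$$

The function $\psi_k$ evolves freely for time $\tau$ and is then steered to zero. By Proposition 1,

$$\psi_k(t)=0\qquad\text{for }t\ge t_k+\tau+h.\tag{13}$$

Suppose now that the estimates are exact. Let $w(\theta,t)=y(\theta,t)$ if $t-D(\theta)\le h$, and $w(\theta,t)=0$ otherwise. This is the motion caused by the old commands and the probe. By (12),

$$y=w+v(\cdot,\cdot-\tau)=w+\sum_kg_k,\qquad |w|\le4\rho,\qquad w=0\ \text{ for }t\ge D_++h.\tag{14}$$

Comparing (10) with (6) gives

$$\xi_k=B_{t_{k-1},t_k}w,\qquad k\ge1.\tag{15}$$

Apply (6) from time $t_0$, and split the contribution of $w$ at the sampling times. This yields the target system

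$$\phi(t)=\sum_{k=0}^K\psi_k(t)+B_{t_K,t}w,\qquad t_K\le t<t_{K+1}.\tag{16}$$

## 4 The main result

Each leader records the first time at which its error exceeds $2\rho$:

$$\sigma(\theta)=\inf\Big\{t>0:\int_0^t\big(|y(\theta,r)|-2\rho\big)^+dr>0\Big\},\qquad \hat D(\theta)=\sigma(\theta)-\frac h4.\tag{17}$$

The running estimate $\hat D(\theta,t)$ equals an arbitrary initial guess for $t\le\sigma(\theta)$, and equals $\hat D(\theta)$ afterwards. The number $\tau$, the set $E$ and the values of $\hat D$ on $E$ are all known by time $\tau+h/2<t_0$. So the controller does not wait for the slow leaders.

For the coefficients, choose $\zeta_1,\zeta_2,\ldots\in C_c^\infty(\Omega\times(0,t_0))$ with $\|\zeta_q\|_{C^2}\le1$, whose span is dense in that space for the $C^2$ norm. At time $t_0$, let $(\hat\beta,\hat\lambda)$ minimize the quadratic function

$$J(\beta^*,\lambda^*)=\sum_{q\ge1}2^{-q}\Big|\int_0^{t_0}\!\!\int_\Omega\tilde u\,\big(\partial_t\zeta_q+\Delta\zeta_q-\beta^*\partial_s\zeta_q+\lambda^*\zeta_q\big)\Big|^2.\tag{18}$$

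**Theorem 1.** *Let $0<h\le1$. Consider the plant (1)–(2), the controller (8)–(12) and the update laws (17)–(18), under Assumptions 1 and 2. For all $\beta,\lambda\in\mathbb C$ the closed loop has a unique solution, and the following hold.*

*(i) If $\rho>0$, then $\hat D=D$ almost everywhere and $(\hat\beta,\hat\lambda)=(\beta,\lambda)$.*

*(ii) With $\ell=1+\log\big(2\pi/|\{D\le D_-+h\}|\big)$,*

$$\Psi(t)\le\exp(C\ell^2/h)\,e^{2\omega D_-}\rho\qquad\text{for all }t\ge0.\tag{19}$$

*(iii) The formation is reached exactly:*

$$\Psi(t)=0\qquad\text{for all }t\ge D_-+D_++4h.\tag{20}$$

The bound (19) does not depend on $D_+$.

To state the converse, call a *causal controller* any deterministic rule that, for every $t$, determines a bounded command on $[0,t)$ from the records of $\tilde u$ and $y$ on $[0,t)$. Functions equal almost everywhere are identified. The rule may depend in any way on $\beta$, $\lambda$, the initial state and the commands issued before time $0$. If $D_->0$, the closed loop is determined uniquely in steps of length $D_-$. We say that it *settles by* $T\ge0$ if $\phi(t)=0$ for all $t\ge T$.

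**Theorem 2.** *Fix $\delta>0$ and any causal controller.*

*(a) Let $D_->0$ and $T<D_-+D_+$. Take $0<\eta<D_-$ with $T<D_-+D_+-2\eta$. Let the past command be any nonzero bounded function of time supported in $[-\eta,0]$, and let $\phi(0)$ be arbitrary. Then the loop fails to settle by $T$ for some profile $D'$ with $D\le D'\le D+\delta$.*

*(b) Let the past command be zero and $\phi(0)\ne0$. Let $0<a\le b$ and $T<a+b$. Then the loop fails to settle by $T$ for some profile with $D_-\in[a,a+\delta]$ and $D_+\in[b,b+\delta]$.*

*(c) Let the past command be zero and $D_->0$. The solutions $\phi$ and $\phi'$ for the profiles $D$ and $D+\delta$, with the same initial state, satisfy*

$$\phi'(2D_-+\delta)-\phi(2D_-)=S(2D_-)\big(S(\delta)-I\big)\phi(0).\tag{21}$$

**Remark 2.** Part (a) shows that $D_-+D_+$ cannot be lowered near any profile with $D_->0$, even by a controller tuned to that profile. Part (b) shows that an initially empty actuator does not help in the worst case.

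In (c), take $\phi(0)=\sin(i\pi s)$. One of the two solutions then reaches the amplitude

$$\tfrac12\,|e^{\mu_{0,i}\delta}-1|\,e^{2D_-\operatorname{Re}\mu_{0,i}}.$$

For an unstable plant, $i=1$ shows that the exponent $2\omega D_-$ in (19), with $\omega=\operatorname{Re}\lambda'-\pi^2$, is optimal. For constant $D$, any $i$ with $e^{\mu_{0,i}\delta}\ne1$ shows that the two loops cannot both settle by $2D$. So the time is optimal also within the class of delays considered in [1].

A discontinuous profile generally rules out $H^2$ solutions. For constant $D$, however, we can use the functional of [1]:

$$\begin{aligned}\Psi_1(t)={}&\|\phi\|_{H^2}^2+\|\partial_t\phi\|_{H^1}^2+\|\vartheta\|_{H^2}^2+\|\partial_{s\theta\theta}\vartheta\|^2+\|\partial_{ss\theta}\vartheta\|^2\\&+\sum_{\partial\in\{1,\,\partial_\theta,\,\partial_\theta^2,\,\partial_t,\,\partial_{t\theta}\}}\|\partial\vartheta(0,\cdot,t)\|^2+(D-\hat D(t))^2.\end{aligned}$$

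Call the data *compatible* if $\phi(0)$ and $\partial_t\phi(0)=(\Delta+\lambda')\phi(0)$ vanish at $s=0$ and equal $y(\cdot,0)$ and $\partial_ty(\cdot,0)$, respectively, at $s=1$.

**Corollary 1.** *Let $D>0$ and its initial guess be constant, and let the data be compatible with $\Psi_1(0)<\infty$. Suppose that the controller knows $\|\vartheta(0)\|_\infty$ and the value and slope of its last command. Apply the handover command (B.1) on $[0,h]$, and start the controller of Theorem 1 at time $h$, with $\rho$ as in Appendix B. Then*

$$\Psi_1(t)\le R_1\Psi_1(0)\quad(t\ge0),\qquad \phi(t)=\vartheta(t)=0\quad(t\ge2D+5h).$$

*The constant $R_1$ depends only on $\beta$, $\lambda$, $h$ and positive lower and upper bounds for $D$.*

This gives every conclusion of [1, Theorem 1] without the smallness condition on $\Psi_1(0)$. It concerns our controller, and we make no claim about the global behaviour of the controller in [1].

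Exact settling requires exact data, but stability does not.

**Proposition 2.** *Let $\beta,\lambda$ be known and used in place of (18). Let $\rho>0$ in Assumption 2 also bound all past commands. Perturb the loop as follows:*

- *the delay is $D(\theta)+d(\theta,t)\ge0$, with $|d|\le\delta$;*
- *the signal $y$ in (17) is read with an error at most $\rho\delta/h$;*
- *a bounded source $f$ is added to the PDE in (4);*
- *the samples in (10) are $\phi(t_k)+e_k$.*

*For every $\kappa>0$ there are $\delta_*,C_*>0$, depending only on $\beta,\lambda,D,h,\kappa$, such that $\delta\le\delta_*$ implies*

$$\|\phi(t)\|_\infty\le C_*\Big(\rho e^{-\kappa t}+\|f\|_\infty+\sup_k\|e_k\|_\infty\Big),\qquad t\ge0.$$

Corollary 1 and Proposition 2 are proved in Appendices B and C.

## 5 Proof of the main result

The case $\rho=0$ is trivial. For $\rho>0$ we prove Theorem 1 by

1. showing that the estimates are exact, so that (14)–(16) apply;
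2. bounding the target system;
3. showing that it vanishes in finite time.

**(1) Exact identification**

The old commands have amplitude at most $\rho$. The probe is at most $2\rho$ on $[0,h/4]$ and exceeds $2\rho$ on $(h/4,3h/8)$. Hence $\sigma(\theta)=D(\theta)+h/4$ for almost every $\theta$, whatever is commanded after time $h$. Therefore

$$\hat D=D,\qquad \tau=D_-+h,\qquad t_0=D_-+2h,\qquad E=\{D\le D_-+h\}.$$

By the definition of $D_-$, we have $|E|>0$.

Testing (1) against $\zeta_q$ gives $J(\beta,\lambda)=0$. Suppose also $J(\beta^*,\lambda^*)=0$. By density,

$$(\beta^*-\beta)\,\partial_s\tilde u+(\lambda^*-\lambda)\,\tilde u=0\qquad\text{in }\Omega\times(0,t_0).$$

For $t>0$, the function $\tilde u$ is smooth on $0\le s<1$ and vanishes at $s=0$. If the two pairs differed, the displayed equation would therefore force $\tilde u=0$ on $\Omega\times(0,t_0)$. Then $y=0$ there by (5). This is false, because every leader in $E$ executes the whole probe by time $t_0$.

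So the minimizer of $J$ is unique and equals $(\beta,\lambda)$, which proves (i). The recursion (10)–(12) now determines a unique solution for all time.

**(2) Global bound**

On $[0,t_0]$ we have $y=w$. Since $h\le1$, (7), (14) and (15) give

$$\sup_{t\le t_0}\|\phi(t)\|_\infty\le Ce^{\omega D_-}\rho,\qquad \|\xi_0\|_\infty\le Ce^{\omega D_-}\rho,\qquad \|\xi_k\|_\infty\le C\rho\quad(k\ge1).$$

Proposition 1 gives $\|g_k\|_\infty\le C\Gamma e^{\omega\tau}\|\xi_k\|_\infty$. The $g_k$ act on non-overlapping time intervals, so

$$\|U\|_{L^\infty(\mathbb T\times(0,\infty))}+\|\vartheta(t)\|_\infty\le C\Gamma e^{2\omega D_-}\rho.$$

The input $g_k$ acts only when $\tau\le t-t_k\le\tau+h$. Hence (7) gives

$$\|\psi_k(t)\|_\infty\le C\Gamma e^{\omega(t-t_k)}\|\xi_k\|_\infty,\qquad 0\le t-t_k\le\tau+h,$$

and $\psi_k$ vanishes later by (13). The term $k=0$ in (16) is thus at most $C\Gamma e^{2\omega D_-}\rho$. The terms with $k\ge1$ sum to at most

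$$C\Gamma\rho\,\frac{e^{\omega(\tau+h)}}{1-e^{-\omega h}}\le\frac{C\Gamma}{h}\,e^{\omega D_-}\rho.$$

The last term of (16) is at most $C\rho$. Returning to $\tilde u$ and absorbing $C/h$ into the exponential proves (19).

**(3) Regulation in finite time**

By (14) and (15), $\xi_k\ne0$ is possible only if $k=0$ or $t_{k-1}<D_++h$. In both cases $t_k\le D_++2h$.

Let $t\ge D_++2h+\tau+h=D_-+D_++4h$. Then every $\psi_k(t)$ vanishes by (13). The last term of (16) vanishes because $t_K>t-h\ge D_++h$. Thus $\phi(t)=0$. The functions $w$ and $g_k$ also vanish at all these times, so $y$ does. By (3), $\vartheta(t)=0$. This proves (20). ∎

**Remark 3.** The factor $\ell$ is large when very few leaders are fast. One may then replace $\operatorname{ess\,inf}\hat D$ in (9) by the median of $\hat D$, so that $|E|\ge\pi$. The same proof gives Theorem 1 with $\ell\le2$ and with $D_-$ replaced by the median of $D$.

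**Remark 4.** If $\vartheta$ is measured and the coefficients are known, as in [1], the time improves to $D_++3h$.

Indeed, a delay below $3h/4$ is found by (17) before time $h$. Any other delay equals $3h/(4(1-s^*))$, where $s^*$ is the essential infimum of the $s$ with $|\vartheta(s,\theta,h)|>2\rho$. So at time $h$ the controller knows $D$ and, by (3), all of $w$. It can then compute $\xi_0$ and the vectors (15) in advance, and replace (11) by

$$v(\theta,t)=\sum_k(\mathcal K\xi_k)(\theta,t-t_k+\tau).$$

This command starts at time $h$. Each $\psi_k$ now vanishes from $t_k+h$ on, and step (3) gives the claim.

No controller can guarantee a time below $D_+$, since a past command equal to $1$ keeps the slowest leaders out of position until then. Thus, for $D_->0$, actuator sensors shorten the optimal time by exactly $D_-$.

## 6 Proof of the lower bounds

**Lemma 1.** *Let $0<\eta<D_-$ and $0\le T<D_-+D_+-2\eta$. Fix a causal controller, an initial state, and a bounded past command supported in $-\eta\le t\le0$. Suppose that the loop settles by $T$ for every profile $D'$ with $D\le D'\le D+\delta$. Then, for the profile $D$, the command $U$, including its past, vanishes almost everywhere on $A\times\mathbb R$, where $A=\{D>D_+-\eta\}$.*

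*Proof.* Let $F\subset A$ be measurable, $0<\epsilon\le\delta$, and $D'=D+\epsilon1_F$. Primes denote signals for the profile $D'$. Put $T_1=D_+-2\eta$.

We first show that $U=U'$ before $T_1$. They agree before time $0$. Suppose they agree before some $r\ge0$. For $\theta\notin F$, we have $y=y'$ before $r+D_-$. For $\theta\in F$ and $t<T_1$, we have $t-D'(\theta)\le t-D(\theta)<-\eta$, so $y=y'=0$. Hence the records agree before $\min(r+D_-,T_1)$, and so do the commands. Iterating proves the claim.

Both loops settle by $T$, so $y=y'=0$ after $T$. Both delays are at least $D_-$, so $U=U'=0$ after $T-D_-$. Since $T-D_-<T_1$, it follows that $U=U'$ at all times.

Put $L(\theta,\mu)=\int_{\mathbb R}e^{-\mu r}U(\theta,r)\,dr$. Integrate (5) over $[0,T]$, using $\phi(T)=0$ and $\eta<D_-$. With $\mu=\mu_{n,i}$ we obtain

$$0=\phi_{n,i}(0)+(-1)^{i+1}i\pi\int_{\mathbb T}e^{-\mathrm jn\theta}e^{-\mu D(\theta)}L(\theta,\mu)\,d\theta.$$

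The same identity holds for $D'$, with the same $L$. Subtracting gives

$$(1-e^{-\mu\epsilon})\int_Fe^{-\mathrm jn\theta}e^{-\mu D(\theta)}L(\theta,\mu)\,d\theta=0.$$

If $\mu\ne0$, choose $\epsilon$ with $e^{-\mu\epsilon}\ne1$. The function $L$ does not depend on $F$, and $F\subset A$ is arbitrary. Therefore, for almost every $\theta\in A$, we have $L(\theta,\mu_{n,i})=0$ for all the countably many $\mu_{n,i}\ne0$.

Fix such a $\theta$. The function

$$G(z)=e^{-zT}L(\theta,\lambda'-z)=\int_{-\eta}^Te^{-z(T-r)}e^{-\lambda'r}U(\theta,r)\,dr$$

is bounded and analytic for $\operatorname{Re}z>0$. It vanishes at $z=n^2+i^2\pi^2$ for all $n\ge0$ and $i\ge1$, with at most one exception. These numbers are distinct because $\pi^2$ is irrational, and the sum of their reciprocals diverges.

The zeros of a nonzero bounded analytic function in the half-plane satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. Hence $G=0$. Uniqueness of the Laplace transform gives $U(\theta,\cdot)=0$ almost everywhere. ∎

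*Proof of Theorem 2.* (a) If every such loop settled by $T$, Lemma 1 would force the past command to vanish on $A$. But $|A|>0$, and the past command is a nonzero function of time alone.

(b) Suppose that all these loops settle by $T$. Split $\mathbb T$ into half circles $A_1$ and $A_2$. For $q=1,2$, let $D^q=b$ on $A_q$ and $D^q=a$ elsewhere, and let $U^q$ be the resulting command. Lemma 1, with small $\eta$, gives $U^q=0$ on $A_q\times\mathbb R$.

Suppose both commands vanish before some $r\ge0$, as they do for $r=0$. Then both boundary signals vanish before $r+a$. So the records agree, and $U^1=U^2$ before $r+a$. This common command vanishes on $A_1\cup A_2=\mathbb T$. By induction, $U^1=0$ at all times. Then $\phi(T)=S(T)\phi(0)\ne0$, a contradiction.

(c) Both boundary signals vanish before $D_-$, so the commands agree before $D_-$. Consequently $y'(\theta,t+\delta)=y(\theta,t)$ for $0<t<2D_-$. Also $\phi'(\delta)=S(\delta)\phi(0)$. Thus $\phi'(t+\delta)-\phi(t)$ solves (4) on $[0,2D_-]$ with zero boundary data and initial value $(S(\delta)-I)\phi(0)$. This is (21). ∎

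## 7 Conclusion

For the cylindrical MAS, global regulation is possible when every leader has its own unknown constant delay and the coefficients are unknown. It requires measurement of the formation error and an amplitude bound on the commands initially in transit. For $D_->0$, the optimal settling time of deterministic controllers without actuator sensors is $D_-+D_+$, and one controller comes within any prescribed margin of it.

The results are analytical and concern the continuum model. The controller is time-varying, and our bound on its gain grows as the margin shrinks. Robustness has been proved only with known coefficients and small jitter. Finite networks and the effect of noise on the coefficient estimates remain to be studied.

## Appendix A: Proof of Proposition 1

We use two published results. In this appendix $c,c_0,c_1$ are absolute constants.

**One-dimensional control cost** (see [23]). For $0<T\le1$ there is a real linear map $Q_T:L^2(0,1)\to L^2(0,T)$ of norm at most $e^{c/T}$ with the following property. The solution of the heat equation on $(0,1)$ with initial state $\psi$, value $0$ at $s=0$ and value $Q_T\psi$ at $s=1$ vanishes at time $T$.

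**Turán–Nazarov inequality** [24]. If $P$ is a trigonometric polynomial of degree at most $N$ and $E'\subset\mathbb T$ has positive measure, then $\sup_{\mathbb T}|P|\le(c_0/|E'|)^{2N}\sup_{E'}|P|$.

Multiplying the control and the solution by $e^{\lambda't}$ reduces the proof to $\lambda'=0$.

*Step 1: smooth one-dimensional controls.* Take $\chi\in C_c^\infty(T/4,T/2)$ with $\int\chi=1$ and $|\chi^{(k)}|\le cT^{-k-1}$ for $k\le3$. Extend $Q_{T/2}\psi$ by zero, and put

$$F_T\psi=\int\chi(r)\,\big(Q_{T/2}\,e^{r\partial_s^2}\psi\big)(\cdot-r)\,dr,$$

where $e^{r\partial_s^2}$ is the Dirichlet heat semigroup. Each shifted control is supported in $[0,T]$ and steers $\psi$ to zero at time $T$. The same is therefore true of their average $F_T\psi$.

Integration by parts in $r$ gives

$$\partial_t^kF_T\psi=\int\Big(Q_{T/2}\,\partial_r^k\big[\chi(r)e^{r\partial_s^2}\psi\big]\Big)(\cdot-r)\,dr.$$

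We have $\|\partial_r^ke^{r\partial_s^2}\|\le cr^{-k}$ for $k\le3$. After enlarging $c$, Sobolev's inequality yields $\|F_T\psi\|_{C^2(\mathbb R)}\le e^{c/T}\|\psi\|$.

*Step 2: the Gram operator.* Let $P$ have degree at most $N\ge1$. By Chebyshev's inequality, $|P|^2\le2\|P\|^2_{L^2(E)}/|E|$ on a subset of $E$ of measure at least $|E|/2$. The Turán–Nazarov inequality on that subset gives

$$\|P\|_{L^2(\mathbb T)}\le e^{c\ell N}\|P\|_{L^2(E)}.$$

Let $\Pi_N$ be the orthogonal projection onto these polynomials. It follows that $G_N=\Pi_N1_E\Pi_N$ is invertible on the range of $\Pi_N$, with $\|G_N^{-1}\|\le e^{2c\ell N}$.

*Step 3: one stage.* Write the state as $\psi=\sum_n\psi_n(s)e^{\mathrm jn\theta}$, and put

$$f(\theta,t)=\sum_{|n|\le N}e^{-n^2t}(F_T\psi_n)(t)\,e^{\mathrm jn\theta},\qquad g(\cdot,t)=G_N^{-1}f(\cdot,t).$$

Apply the boundary input $1_Eg$ on $[0,T]$. Since $\Pi_N(1_Eg)=f$, all angular modes with $|n|\le N$ vanish at time $T$. By the maximum principle, the state at that time has norm at most $\|\psi\|+\sqrt{2\pi}\,\|g\|_\infty$.

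Now apply zero input for a further time $T$. This multiplies the norm by at most $e^{-N^2T}$. Call the resulting state $\psi^+$. Steps 1 and 2 give, for some $c_1\ge1$,

$$\|g\|_{C^2}\le e^{c_1(\ell N+1/T)}\|\psi\|,\qquad \|\psi^+\|\le e^{c_1(\ell N+1/T)-N^2T}\|\psi\|.$$

The powers of $N$ arising from derivatives are absorbed in the exponential.

*Step 4: iteration.* Run consecutive stages with

$$T_k=2^{-k-2}h,\qquad N_k=2^kN_0,\qquad N_0=\lceil8c_1\ell/T_0\rceil.$$

Their total duration is $\sum_k2T_k=h$. We have $N_kT_k\ge8c_1\ell$ and $1/T_k\le N_k$. Hence the successive states $\psi^k$, with $\psi^0=\psi$, and the controls $g^k$ satisfy

$$\|g^k\|_{C^2}\le e^{2c_1\ell N_k}\|\psi^k\|,\qquad \|\psi^{k+1}\|\le e^{-6c_1\ell N_k}\|\psi^k\|.$$

Thus $\|g^0\|_{C^2}\le e^{C\ell^2/h}\|\psi\|$, and $\|g^k\|_{C^2}\le e^{-c_1\ell N_k}\|\psi\|$ for $k\ge1$.

The sum $g$ of the time-shifted controls converges in $C^2$, depends linearly on $\psi$, and satisfies property 1. Since $\psi^k\to0$ and each Fourier coefficient is continuous in time by (5), the state at time $h$ is zero. Every step preserves real functions. ∎

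## Appendix B: Proof of Corollary 1

Here $C$ has the dependence stated for $R_1$. For a time interval $I$, let

$$Y(I)=H^1(I;H^2(\mathbb T))\cap H^2(I;H^1(\mathbb T)).$$

By (3) and the one-dimensional trace inequality, $\Psi_1(t)-(D-\hat D(t))^2$ is equivalent to

$$\mathcal N(t)^2=\|\phi(t)\|_{H^2}^2+\|\partial_t\phi(t)\|_{H^1}^2+\|U\|_{Y(t-D,t)}^2.$$

The delay error is constant until it jumps to zero. So it suffices to prove $\mathcal N(t)\le C\mathcal N(0)$.

Let $U_n(t)$ be the angular Fourier coefficients of $U$. Put $a_n=U_n(0^-)$, $b_n=\dot U_n(0^-)$ and $\nu_n=1+|n|$. Apply the inequality $|f(0)|^2\le D^{-1}\|f\|^2+2\|f\|\|\dot f\|$ on $(-D,0)$ to $U_n$ and $\dot U_n$. This gives

$$\sum_n\big(\nu_n^4|a_n|^2+\nu_n^3|b_n|^2\big)\le C\mathcal N(0)^2.$$

Take a smooth $\chi$ equal to $1$ near $0$ and to $0$ near $1$. The handover command is

$$U_n(t)=\chi(t/h)\big(a_n+t\,b_ne^{-\nu_nt}\big),\qquad 0\le t\le h.\tag{B.1}$$

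It matches the value and slope of the past command. The squared $L^2(0,\infty)$ norms of the first two derivatives of $te^{-\nu t}$ are $O(1/\nu)$ and $O(\nu)$. Hence $\|U\|_{Y(0,h)}\le C\mathcal N(0)$.

Start the controller at time $h$ with

$$\rho=\|\tilde u(h)\|_\infty+\|\vartheta(0)\|_\infty+\|U\|_{L^\infty(\mathbb T\times(0,h))}.$$

Sobolev embedding and (7) give $\rho\le C\mathcal N(0)$. Theorem 1 gives $\phi=\vartheta=0$ from $T=2D+5h$ on.

For constant $D$ we have $E=\mathbb T$, and (14)–(15) show that only $\xi_0$ can be nonzero. The command after the handover therefore consists of the probe and one $C^2$ pulse, each with $C^2$ norm at most $C\rho$. All the pieces join with matching values and slopes. Consequently

$$\|U\|_{Y(-D,\infty)}\le C\mathcal N(0).$$

As in [1], lift the boundary data by setting $m=\phi-sy$. Then $m$ has zero Dirichlet data and

$$\partial_tm=(\Delta+\lambda')m+f,\qquad f=s\,(\partial_\theta^2y+\lambda'y-\partial_ty),\qquad \|f\|_{H^1(0,T;L^2)}\le C\mathcal N(0).$$

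Compatibility gives $m(0)\in H^2\cap H_0^1$ and $\partial_tm(0)\in H_0^1$, with norms at most $C\mathcal N(0)$. The standard $H^1$ energy estimate for the equation satisfied by $\partial_tm$ yields

$$\sup_{t\le T}\|\partial_tm\|_{H^1}\le C\big(\|\partial_tm(0)\|_{H^1}+\|\partial_tf\|_{L^2(0,T;L^2)}\big)\le C\mathcal N(0).$$

Integration in time bounds $\|m\|$. Elliptic regularity for $\Delta m=\partial_tm-\lambda'm-f$ then bounds $\|m\|_{H^2}$. Adding back $sy$ gives $\mathcal N(t)\le C\mathcal N(0)$. ∎

## Appendix C: Proof of Proposition 2

Here $C$ has the dependence stated for $C_*$. Assume $\delta\le h/32$, and put $q=\|f\|_\infty+\sup_k\|e_k\|_\infty$.

The probe has slope $8\rho/h$ on $[h/8,3h/8]$. So the measured leader error is at most $2\rho$ before time $D(\theta)+h/4-2\delta$. It exceeds $2\rho$ on an interval starting at $D(\theta)+h/4+2\delta$. Therefore

$$|\hat D-D|\le2\delta,\qquad |\tau-D_--h|\le2\delta,\qquad E\supset\{D\le D_-+h/2\}.$$

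In particular, $\Gamma\le C$ and $\tau>3\delta$.

Let $w$ again be the motion caused by the old commands and the probe. Then $|w|\le4\rho$, and $w=0$ after $D_++2h$. By (12),

$$y=w+v(\cdot,\cdot-\tau)+r,$$

where $r$ results from shifting the time argument of $v$ by at most $3\delta$.

Put $x_k=\|\xi_k\|_\infty$, with $x_k=0$ for $k<0$, and let $M=\lceil D_-/h\rceil+4$. The $C^2$ bound of Proposition 1 gives

$$|r|\le C\delta\max_{k-M\le l<k}x_l\qquad\text{on }[t_{k-1},t_k].$$

For $k\ge1$, (10) now reads

$$\xi_k=B_{t_{k-1},t_k}(w+r)+\int_{t_{k-1}}^{t_k}S(t_k-t)f(t)\,dt+e_k-S(h)e_{k-1}.$$

Also $x_0\le C(\rho+q)$. Hence, for some constant $C_1$ and all $k\ge0$,

$$x_k\le C_1\delta\max_{k-M\le l<k}x_l+C_1(\rho e^{-\kappa t_k}+q).$$

Choose $\delta_*\le h/32$ with $C_1\delta_*e^{\kappa Mh}\le1/2$. Induction gives $x_k\le2C_1(\rho e^{-\kappa t_k}+q)$.

Finally, the definition (10) gives, by induction on $k$,

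$$\phi(t_k)+e_k=\sum_{l\le k}\psi_l(t_k).$$

By (13), only terms with $l\ge k-M$ contribute, and each is at most $Cx_l$. This proves the estimate at the sampling times. On $[t_k,t_{k+1}]$ we also have $|y|\le C(\rho e^{-\kappa t_k}+q)$. Thus (7) extends the estimate between samples, and likewise to $[0,t_0]$. ∎
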